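# A Supermartingale Proof of the Central Limit Theorem for Epoch-Stratified A/B Tests

Claude

*Autonomous unpublished manuscript*

In 2018, Jin and Pekelis proposed a stratified estimator for A/B tests in which a bandit steers the traffic while the means of the arms drift together [Jin and Pekelis, 2018]. Their main theorem says that after $K$ epochs the studentized estimator is approximately normal, with error of order $K^{-1/2}$. Their proof takes the limit from [Brown, 1971] and the rate from Theorem 4 of [Bolthausen, 1982], which carries nearly all of the difficulty.

In this paper we prove the theorem directly. The rate comes from one explicit function that lies above the indicator of a half-line and is a supermartingale along the experiment, up to a total error of order $K^{-1/2}$. Checking this takes Taylor's formula and Young's inequality. The argument is simpler than the existing route because it

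1. needs no smoothing inequality,
2. needs no estimate on the distribution of the intermediate sums, and hence no induction or recursive bound, and
3. handles the random denominator in the same calculation.

The last point also fills a gap. The original proof inserts the random denominator by Slutsky's theorem, which preserves a limit but says nothing about its rate.

## 1 Symmetric Time Variation and Martingale Error

Let $X_j$ and $Y_j$ be the outcomes of visitor $j$ under control and treatment, with means $\theta_C+f(j)$ and $\theta_T+f(j)$. If the traffic split moves with $f$, the difference of the pooled means is biased. Comparing the arms within each epoch and then averaging is designed to cancel $f$. The remaining error is a martingale, whose increments are dependent because each split is chosen from earlier data.

The usual route to a sharp rate for martingales is that of [Bolthausen, 1982]. One smooths the indicator and replaces the increments by Gaussians, as in [Lindeberg, 1922]. Each replacement error is bounded through the unknown distance of an intermediate sum from normality, and the resulting recursive inequality is then solved. Weaker moment conditions are treated in [Renz, 1996] and [Wu et al., 2020]; the latter follows this route for martingales with vanishing conditional third moments. For normalization by the sum of squared increments, see [Fan and Shao, 2018].

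Our argument belongs to the older method of upper functions for the heat equation, due to Petrovsky and Kolmogorov and presented in [Khinchin, 1933]. A comparison argument for smooth test functions appears in [Addario-Berry et al., 2022]. In [Ramdas and Martinez-Taboada, 2026], a Gaussian test with an additive correction at each step becomes a supermartingale that yields confidence sets. We also borrow Bolthausen's hypotheses and his use of a Gaussian with the remaining variance, the classical Edgeworth correction, and a two-case Taylor estimate of the kind found in [Wu et al., 2020]. The contribution here is an upper function accurate enough to give the sharp rate by itself.

## 2 The Epoch Estimator

Suppose $n$ visitors have arrived in $K=K(n)$ epochs. In epoch $k$ the arms receive $n_{k,C}$ and $n_{k,T}$ visitors and have sample means $\bar X_k$ and $\bar Y_k$. With $n_k=n_{k,C}+n_{k,T}$, set

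$$T_n=\sum_{k=1}^K\frac{n_k}{n}(\bar X_k-\bar Y_k),\qquad \widehat{\mathrm{Var}}(T_n)=\sum_{k=1}^K\Big(\frac{n_k}{n}\Big)^2\Big(\frac{\hat\sigma_C^2}{n_{k,C}}+\frac{\hat\sigma_T^2}{n_{k,T}}\Big).$$

We take $\theta=\theta_C-\theta_T$ to match the sign of $T_n$, and write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

> **Theorem 1** [Jin and Pekelis, 2018]. Consider the model described in the appendix. If the bandit satisfies the stability condition (2) and $\hat\sigma_C^2,\hat\sigma_T^2$ are consistent, then
> $$W_n=\frac{T_n-\theta}{\widehat{\mathrm{Var}}(T_n)^{1/2}}\xrightarrow{d}\mathcal N(0,1)\quad\text{as }K\to\infty.$$
> If it satisfies the quantitative conditions (3) and (4), and the arm variances are known, then
> $$\sup_t|\mathbb P(W_n\le t)-\Phi(t)|\le CK^{-1/2}.$$

Known arm variances are a standing assumption of the original proof as well. The denominator is random even then, since it depends on the allocation.

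The proof is in the appendix, and its idea is as follows. Let $\tau$ be a constant plus the variance still to come, and let $h(x)=\Phi(x/\sqrt\tau)$. Our upper function is

$$U(x)=h(x)+a\,h'(x)+b\,h'''(x)+\frac{\tau^{1/4}}{\tau+x^2}.$$

The last term absorbs errors far from the threshold, and the $h'''$ term accounts for skewness. Up to a negligible remainder, every other error is at most a deterministic multiple of $h'$, so we pay for it by letting $a$ decrease from epoch to epoch. Adding $ah'$ to $h$ amounts to shifting the threshold by $a$, which costs about $a/\sqrt K$ in probability. We never need to know how likely the process is to be near the threshold.

## 3 Rate Under Bandit Policy

Two points in the statement need care. First, consistency of $\hat\sigma_C^2,\hat\sigma_T^2$ alone cannot give a rate. With Gaussian data and a fixed split, inflating both variances by the factor $1+1/\log K$ produces an error of order $1/\log K$.

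Second, conditions (10) and (11) of [Jin and Pekelis, 2018] must be read for increments scaled to unit size, as they are in Bolthausen's setting. They are printed for the increments $(n_k/n)(\bar X_k-\bar Y_k-\theta)$, whose conditional second and third moments are $O(K^{-2})$. On that scale the conditions hold automatically, and the rate can fail.

To see this, take standard normal outcomes and epochs of four visitors, and let $\ell=\lceil\sqrt K\rceil$. Split the first $K-\ell$ epochs $2{:}2$. Keep that split if the estimate is then positive, and otherwise switch to $1{:}3$, which multiplies the epoch variance by $4/3$. Condition (2) holds because $\ell/K\to0$. For independent centered normals $G,G'$ with standard deviations $\sigma,\sigma'$, rotational symmetry gives $\mathbb P(G<0<G+G')=\arctan(\sigma'/\sigma)/(2\pi)$. Hence

$$\mathbb P(W_n>0)-\frac12=\frac1{2\pi}\left(\arctan\sqrt{\frac{4\ell}{3(K-\ell)}}-\arctan\sqrt{\frac{\ell}{K-\ell}}\right)\asymp K^{-1/4}.$$

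The same happens within a single experiment if the scheme is repeated at horizons $K_j=K_{j-1}^3$. The earlier rounds then change the law of the sum at epoch $K_j-\ell$ by only $O(K_j^{-1/3})$ in total variation.

## References

[Addario-Berry et al., 2022] Addario-Berry, L., Barill, G., Beckman, E., and Lin, J. (2022). The central limit theorem via doubling of variables. arXiv:2212.11884.

[Bolthausen, 1982] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. The Annals of Probability, 10(3):672–688.

[Brown, 1971] Brown, B. M. (1971). Martingale central limit theorems. The Annals of Mathematical Statistics, 42(1):59–66.

[Fan and Shao, 2018] Fan, X. and Shao, Q.-M. (2018). Berry–Esseen bounds for self-normalized martingales. Communications in Mathematics and Statistics, 6(1):13–27.

[Jin and Pekelis, 2018] Jin, J. and Pekelis, L. (2018). Acceleration of A/B/n testing under time-varying signals. Manuscript, November 21, 2018.

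[Khinchin, 1933] Khinchin, A. (1933). Asymptotische Gesetze der Wahrscheinlichkeitsrechnung. Springer, Berlin.

[Lindeberg, 1922] Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift, 15:211–225.

[Ramdas and Martinez-Taboada, 2026] Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

[Renz, 1996] Renz, J. (1996). A note on exact convergence rates in some martingale central limit theorems. The Annals of Probability, 24(3):1616–1637.

[Wu et al., 2020] Wu, S., Ma, X., Sang, H., and Fan, X. (2020). A Berry–Esseen bound of order $1/\sqrt n$ for martingales. Comptes Rendus Mathématique, 358(6):701–712.

## Appendix

The outcomes $X_j,Y_j$ are independent, with variances $\sigma_C^2,\sigma_T^2>0$ and uniformly bounded fourth moments. The assignments of an epoch are chosen before its outcomes are seen, from earlier data and possibly independent randomization. Let $\mathcal G_k$ be the history through epoch $k$, and write $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal G_k)$.

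We assume $N\le n_{k,C},n_{k,T}\le\Lambda N$, where $\Lambda$ is fixed and the deterministic scale $N\ge1$ may depend on $K$. Taking $N=1$ covers the constant-length epochs of Jin and Pekelis, since $T_n$ is defined only when every epoch samples both arms.

Like them, we need the centered epoch differences to be martingale differences. For their predictable assignments, this says exactly that $f$ cancels from each $\bar X_k-\bar Y_k$. We assume this cancellation, which holds for instance when $f$ is constant on epochs.

### Proof of Theorem 1

Put $c^{-2}=N(\sigma_C^2+\sigma_T^2)$ and define:

1. $\xi_k=c\,n_k(\bar X_k-\bar Y_k-\theta)$ and $S_k=\sum_{j\le k}\xi_j$;
2. $v_k=\mathbb E_{k-1}\xi_k^2$ and $\kappa_k=\mathbb E_{k-1}\xi_k^3$, with expectations $\bar v_k$ and $\bar\kappa_k$;
3. $V_k^2=\sum_{j\le k}v_j$ and $s^2=\sum_{k\le K}\bar v_k$;
4. $\hat v_k=c^2n_k^2(\sigma_C^2/n_{k,C}+\sigma_T^2/n_{k,T})$ and $\hat V^2=\sum_{k\le K}\hat v_k$.

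With known arm variances, $W_n=S_K/\hat V$.

Given $\mathcal G_{k-1}$ and the assignments of epoch $k$, the variable $\xi_k$ has mean zero and variance $\hat v_k\in[1,4\Lambda^2]$. Also, an average of $m$ independent centered variables with fourth moments at most $M$ has fourth moment at most $3M/m^2$. So for some constant $L\ge1$,

$$\mathbb E_{k-1}\xi_k=0,\qquad \mathbb E_{k-1}\xi_k^4\le L,\qquad \mathbb E_{k-1}\hat v_k=v_k,\qquad 1\le\hat v_k\le L.\tag{1}$$

In particular $v_k,\bar v_k\in[1,L]$. The two lemmas below use nothing else about the model.

The conditions on the bandit are the following, with $L$ enlarged if necessary:

$$V_K^2/s^2\xrightarrow{\mathbb P}1,\tag{2}$$

$$\|v_k-\bar v_k\|_p\le Lk^{-1/2}\quad\text{for some fixed }p>1\text{ and all }k\le K,\tag{3}$$

$$\|\kappa_k-\bar\kappa_k\|_\infty\le\epsilon_k:=L/\log(k+1)\quad\text{for all }k\le K.\tag{4}$$

Condition (2) is condition (6) of Jin and Pekelis. Conditions (3) and (4) follow from their (10) and (11), scaled as in Section 3, and are weaker in having $k$ in place of $K$ on the right.

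We begin with the limit, for which the classical characteristic function argument suffices (compare [Brown, 1971]).

**Lemma 1.** Under (1) and (2), $S_K/s\xrightarrow{d}\mathcal N(0,1)$.

*Proof.* Fix $t$, and put $u=t/s$ and $M_k=\exp(iuS_k+u^2V_k^2/2)$. Then

$$\mathbb E_{k-1}M_k-M_{k-1}=e^{iuS_{k-1}+u^2V_k^2/2}\left(\mathbb E_{k-1}e^{iu\xi_k}-e^{-u^2v_k/2}\right).$$

The first factor has modulus at most $e^{Lt^2/2}$. Both terms in parentheses equal $1-u^2v_k/2+O(K^{-3/2})$. Summing over $k$ gives $\mathbb EM_K\to1$. By (2) and bounded convergence, $\mathbb E|M_K-e^{t^2/2}e^{iuS_K}|\to0$. Thus $\mathbb Ee^{itS_K/s}\to e^{-t^2/2}$ for every $t$, and Lévy's continuity theorem applies. □

We prove the rate directly for the studentized sum.

**Lemma 2.** Under (1), (3) and (4), there is a constant $C=C(L,p)$ such that

$$\sup_t|\mathbb P(S_K/\hat V\le t)-\Phi(t)|\le CK^{-1/2}.$$

*Proof.* It is enough to show that

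$$\mathbb P(S_K\ge t\hat V)\le\Phi(-t)+CK^{-1/2}\qquad\text{for }|t|\le\sqrt{\log K}.\tag{5}$$

Indeed, applying (5) also to $(-\xi_k)$ gives the two-sided bound on this range. Monotonicity extends it to all $t$, because $\Phi(-\sqrt{\log K})\le K^{-1/2}$.

We may assume $p\le2$. Put $q=p/(p-1)$, $\gamma=1/(2q)\le1/4$ and $B=1+|t|$, and note that $B^q\le CK^\gamma$. A constant $A\ge L$ will be chosen in Step 3, and until then no constant depends on it. We may assume $K\ge A$, since the claim is trivial for bounded $K$.

**Step 1: reveal the denominator one epoch at a time.** For a constant $x_0$ to be chosen in Step 4, let

$$R_k=\Big(\sum_{j\le k}\hat v_j+\sum_{j>k}\bar v_j\Big)^{1/2},\qquad Z_k=x_0+S_k-tR_k.$$

Then $Z_0=x_0-ts$ and $Z_K=x_0+S_K-t\hat V$. Since every $R_k\ge\sqrt K$,

$$Z_k-Z_{k-1}=\xi_k-t\,\frac{\hat v_k-\bar v_k}{2R_{k-1}}+O(BK^{-3/2})=\xi_k+O(BK^{-1/2}).$$

Write $m_r=\mathbb E_{k-1}(Z_k-Z_{k-1})^r$ and $D_k=1+\sqrt k\,|v_k-\bar v_k|$. Use the first expression for $m_1$ and the second for the higher moments. By (1) and (3),

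$$\sqrt K|m_1|+|m_2-\bar v_k|+|m_3-\kappa_k|\le\frac{CBD_k}{\sqrt k},\qquad m_4\le C,\qquad \mathbb ED_k^p\le C.\tag{6}$$

**Step 2: define the upper function.** For $\tau\ge1$ and $z=x/\sqrt\tau$, let

$$h_\tau(x)=\Phi(z),\qquad g_\tau(x)=\frac{\tau^{-3/4}}{1+z^2},\qquad \rho_\tau(x)=\frac{\tau^{-7/4}}{(1+z^2)^2}.$$

Primes denote derivatives in $x$. Direct differentiation gives

$$\partial_\tau h=\tfrac12h'',\qquad h'''=\frac{z^2-1}{\tau}h'\ge-\frac{h'}\tau,\qquad \partial_\tau g=\frac g{4\tau}-\rho,\tag{7}$$

$$|h^{(r)}|\le C\tau^{7/4-r/2}\rho\quad(4\le r\le7),\qquad |g'|\le C\tau^{-5/4},\qquad |g''|+|g'''|\le C\rho.\tag{8}$$

Define the deterministic sequences

$$\tau_k=A+\sum_{j>k}\bar v_j,\qquad w_k=\frac{\sqrt{K/k}}{\tau_k}\Big(\frac{\tau_k}K\Big)^\gamma,\qquad \alpha_k=\tau_k^{-9/8}+\frac{\epsilon_k}{\tau_k}+B^qw_k.$$

The three terms of $\alpha_k$ will pay for the three errors in Step 3. For $0\le k\le K$, set

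$$U_k=h_{\tau_k}+a_kh'_{\tau_k}+b_kh'''_{\tau_k}+g_{\tau_k},\qquad a_k=2\sum_{j>k}\alpha_j,\qquad b_k=\frac16\sum_{j>k}(\bar\kappa_j+\epsilon_j).$$

To bound the coefficients, use $K-j+1\le\tau_j\le CK$ and split the sums at $K/2$.

- For $j\le K/2$, we have $\epsilon_j/\tau_j\le C/K$ and $w_j\le C(jK)^{-1/2}$. Such terms enter a sum over $j>k$ only when $\tau_k\ge K/2$.
- For $j>K/2$, we have $\epsilon_j\le C/\log(K+1)$ and $w_j\le CK^{-\gamma}(K-j+1)^{\gamma-1}$.

Hence $\sum_j(\tau_j^{-9/8}+\epsilon_j/\tau_j)\le C$ and $\sum_{j>k}w_j\le C(\tau_k/K)^\gamma$. Since $B^q\le CK^\gamma$, it follows that

$$\sum_kw_k\le C,\qquad a_0\le CB^q,\qquad 0\le a_k\le C\tau_k^{1/4},\qquad |b_k|\le C\tau_k.\tag{9}$$

**Step 3: check one epoch.** We claim that

$$\mathbb E_{k-1}U_k(Z_k)\le U_{k-1}(Z_{k-1})+CK^{-1/2}w_kD_k^p.\tag{10}$$

Write $\tau=\tau_k$, omit this subscript from $h,g,\rho$, and put $H=U_k-g$.

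First expand in space. By (9), $|U_k^{(r)}(x)|\le C(\sqrt\tau+|x|)^{-r}$ for all $x$ and $0\le r\le4$. Therefore, for all $u$,

$$\Big|U_k(x+u)-\sum_{r=0}^3U_k^{(r)}(x)\frac{u^r}{r!}\Big|\le\frac{Cu^4}{(\sqrt\tau+|x|)^4}\le Cu^4\rho(x).$$

For $|u|\le(\sqrt\tau+|x|)/2$ this is Taylor's formula. For larger $|u|$, each term on the left satisfies the bound separately.

From now on, functions without an argument are evaluated at $x=Z_{k-1}$. By (8) and (9), each of $g''$, $g'''$ and $H'''-h'''=a_kh^{(4)}+b_kh^{(6)}$ is $O(\rho)$. Taking $u=Z_k-Z_{k-1}$ and using $m_4\le C$, we get

$$\mathbb E_{k-1}U_k(Z_k)\le U_k+\frac{\bar v_k}2H''+\frac{\kappa_k}6h'''+e+C\rho,\tag{11}$$

where $e=m_1(H'+g')+\frac12(m_2-\bar v_k)H''+\frac16(m_3-\kappa_k)H'''$.

Next expand in time, from $\tau$ to $\tau_{k-1}=\tau+\bar v_k\le2\tau$. For $\sigma\in[\tau,2\tau]$ we have $h'_\sigma\ge h'/2$, $g_\sigma\ge g/2$ and $\rho_\sigma\le2\rho$. By (7)–(9), with $a_k,b_k$ held fixed, $H$ changes by $\bar v_kH''/2+O(\rho)$. Likewise $h'''$ changes by $O(\rho)$, and $g$ changes by at least $g/(16\tau)-C\rho$. Including the changes in $a_k$ and $b_k$ gives

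$$U_{k-1}\ge U_k+\frac{\bar v_k}2H''+\alpha_kh'+\frac{\bar\kappa_k+\epsilon_k}6h'''+\frac g{16\tau}-C\rho.\tag{12}$$

Subtracting (12) from (11),

$$\mathbb E_{k-1}U_k(Z_k)-U_{k-1}\le\Big(C\rho-\frac g{16\tau}\Big)-\frac{\bar\kappa_k+\epsilon_k-\kappa_k}6h'''+e-\alpha_kh'.\tag{13}$$

We compare each of the first three terms with $h'=\varphi(z)/\sqrt\tau$.

*The Taylor remainder.* The function $C(1+z^2)^{-2}-\frac1{16}(1+z^2)^{-1}$ is negative outside a bounded interval. It is therefore at most $C_1\varphi(z)$ for some $C_1=C_1(L,p)$. Choose $A=\max(L,C_1^8)$. Since $\tau\ge A$,

$$C\rho-\frac g{16\tau}\le C_1\tau^{-5/4}h'\le\tau^{-9/8}h'.$$

*The skewness.* By (4), $0\le\bar\kappa_k+\epsilon_k-\kappa_k\le2\epsilon_k$. Since $-h'''\le h'/\tau$, the second term is at most $(\epsilon_k/\tau)h'$.

*The error $e$.* A polynomial times $\varphi$ is $O(\varphi^{1/q})$. So by (9), $|H^{(r)}|\le C\tau^{-r/2}(\sqrt\tau h')^{1/q}$ for $r=1,2,3$. Using (6), (8) and $1\le\tau\le CK$,

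$$|e|\le\frac{CD_k}{\sqrt k\,\tau}\Big[B(\sqrt\tau h')^{1/q}+\frac B{\sqrt K}\Big]\le\frac{w_k}{\sqrt K}\,CD_k\Big[(B^q\sqrt Kh')^{1/q}+1\Big].$$

The second inequality uses the definition of $w_k$ and $B/\sqrt K\le CK^{-\gamma}$. Young's inequality $y_1y_2\le y_1^p+y_2^q$ with $y_1=CD_k$, together with $D_k\ge1$, now gives

$$|e|\le B^qw_kh'+CK^{-1/2}w_kD_k^p.$$

The three multiples of $h'$ add up to $\alpha_kh'$, which cancels in (13). This proves (10).

**Step 4: compare the two ends.** The function $U_K(x)=\Phi(x/\sqrt A)+A^{1/4}/(A+x^2)$ is positive. A Gaussian tail decays faster than $x^{-2}$, so we can choose $x_0=x_0(A)>0$ with $U_K\ge1$ on $[x_0,\infty)$. Take expectations in (10) and sum over $k$. By (6) and (9),

$$\mathbb P(S_K\ge t\hat V)=\mathbb P(Z_K\ge x_0)\le\mathbb EU_K(Z_K)\le U_0(x_0-ts)+CK^{-1/2}.$$

Put $z_0=(x_0-ts)/\sqrt{A+s^2}$. Since $s^2\ge K$,

$$|z_0+t|\le x_0/\sqrt K+A|t|/K\le CK^{-1/2},$$

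and in particular $B\le C+|z_0|$. By (9),

$$U_0(x_0-ts)\le\Phi(z_0)+CK^{-1/2}\big(B^q\varphi(z_0)+1\big)\le\Phi(-t)+CK^{-1/2}.$$

This proves (5). □

Keeping $R_k=s$ throughout Step 1 gives the same bound for $S_K/s$, which is Lemma 2 of [Jin and Pekelis, 2018].

Our Lemma 2 is the second assertion of Theorem 1. For the first, (1) shows that the variables $\hat v_k-v_k$ are martingale differences bounded by $L$. Hence $\mathbb E(\hat V^2-V_K^2)^2\le L^2K$, and (2) gives $\hat V/s\to1$ in probability. Replacing the arm variances by consistent estimates multiplies $\hat V^2$ by a factor between $\hat\sigma_C^2/\sigma_C^2$ and $\hat\sigma_T^2/\sigma_T^2$, which also tends to $1$ in probability. Lemma 1 and Slutsky's theorem then give $W_n\xrightarrow{d}\mathcal N(0,1)$, and Theorem 1 is proved. □
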